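\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dCov}{\mathrm{dCov}}
\newcommand{\dCor}{\mathrm{dCor}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Minimal Dimensions of Redescending Transforms\\ for Robust Distance Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance correlation can be made more robust by first applying a redescending transform to the data. Leyder et al.\ (2025) lowered the dimension of such a transform of $p$-variate data from $2p$ to $p+1$, and used it for independent component analysis (ICA). We determine how far the dimension can be reduced while zero distance correlation still implies independence. For $C^r$ transforms with $r\ge1$ and densities of smoothness $s$, the minimal dimension is $1$ if $s>r-1$, and $p+1$ otherwise. We also find the cost of the reduction. For $C^s$ densities on a cube, the best $C^1$ transform into dimension $m\le p$ permits independence testing at the separation rate $n^{-s/(2s+3p-2m)}$, up to logarithms. Scalar transforms yield an ICA estimator that needs no moments, is strongly consistent for source densities with $s>0$, and is root-$n$ consistent for $s>1$. In the other direction, a one-to-one transform that redescends cell by cell on rows with at most $k$ outlying cells, $1\le k<p$, needs exactly $p+\min(2k,p-1)$ dimensions.
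\end{abstract}

\section{Introduction}

Independent component analysis (ICA) starts from i.i.d.\ observations of a $d$-variate vector
\begin{equation}\label{eq:ica}
X=AS,
\end{equation}
where $A$ is an unknown nonsingular matrix and the sources $S_1,\dots,S_d$ are independent. When the sources are nondegenerate and at most one is Gaussian, $A$ is identified up to the order and scale of its columns (Comon, 1994). Matteson and Tsay (2017) estimated it by minimizing the distance covariance of Sz\'ekely et al.\ (2007). Martinoli et al.\ (2026) obtained the limit law of that estimator, assuming more than four moments and a nonsingular Hessian.

To protect distance covariance against outliers, Leyder et al.\ (2024) introduced the biloop transform. It sends a number to a point in the plane, and returns far values to the image of zero. Applied to each coordinate, it turns a $p$-variate observation into a $2p$-variate one. Leyder et al.\ (2025) asked whether fewer dimensions would do, and answered with the bowl transform into $\R^{p+1}$, on which their robust ICA method RICA is built. Both transforms are one-to-one, so the transformed variables are independent only if the original ones are.

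Here we study how far this reduction can go. For one-to-one transforms, $p+1$ is optimal by invariance of domain. But data with a density need not be transformed in a one-to-one way, and dimension one is of special interest because the distance correlation of two scalars can be computed in $O(n\log n)$ operations (Huo and Sz\'ekely, 2016).

Some reductions to one dimension are known. Denny (1964) constructed a continuous function on $\R^p$ that is one-to-one almost everywhere. For $p\ge2$ such a function cannot be $C^1$, which is the regularity used in the theory of RICA. Barankin and Katz (1959) studied the minimal dimension of differentiable sufficient statistics, but preserving dependence asks for less than sufficiency. Heller and Heller (2016) test independence through distances to chosen centers. Almost every choice works, but the exceptional set depends on the unknown distribution.

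We show that a single $C^r$ scalar transform works for all densities of smoothness $s>r-1$, whereas for $s\le r-1$ no redescending $C^r$ transform improves on the dimension $p+1$. For $C^1$ transforms we find, up to logarithms, the best testing rate in each dimension $m\le p$. Scalar transforms also give strong and root-$n$ consistency in ICA, for source densities of smoothness above $0$ and above $1$ respectively. Finally, the biloop has two properties that the bowl lacks: it is odd, and it can neutralize an outlying cell while keeping the rest of the row. We determine exactly how many dimensions each property costs a one-to-one transform.

Section 2 gives the definitions and Section 3 the constructions. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplementary Material.

\section{Preliminaries}

\subsection{Distance covariance and correlation}

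As in Leyder et al.\ (2025), $\dCov$ denotes the squared distance covariance, and $\dCor(U,V)=\dCov(U,V)/\{\dCov(U,U)\,\dCov(V,V)\}^{1/2}$. For bounded random vectors, $\dCov$ vanishes exactly at independence. For scalars it equals
\begin{equation}\label{eq:dcov}
\dCov(U,V)=\frac1{\pi^2}\iint\frac{|\E e^{iaU+ibV}-\E e^{iaU}\,\E e^{ibV}|^2}{a^2b^2}\,da\,db
\end{equation}
(Sz\'ekely et al., 2007). We write $\dCov_n$ and $\dCor_n$ for the values at the empirical distribution.

\subsection{Redescending transforms}

A \emph{transform} of dimension $m$ is a bounded continuous map $\psi:\R^p\to\R^m$ with $\psi(0)=0$. It is \emph{redescending} if $\psi(x)\to0$ as $\|x\|\to\infty$. It is \emph{faithful} on a class of distributions of $(X,Y)\in\R^p\times\R^p$ if, within that class, $\dCov(\psi(X),\psi(Y))=0$ implies that $X$ and $Y$ are independent.

A transform is faithful on all distributions if and only if it is one-to-one. Indeed, if $\psi(x)=\psi(x')$ with $x\ne x'$, take $X=Y$ uniform on $\{x,x'\}$.

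Outliers may also occur in individual cells of a row (Hubert et al., 2026). Call a cell outlying if $|x_j|>1$; any other cutoff reduces to this one by scaling. Let $\mathcal X_k$ be the set of rows with at most $k$ outlying cells, and let $x^{(j)}$ be $x$ with its $j$th cell set to zero. A transform is \emph{$k$-cellwise redescending} if for each $j$
\begin{equation}\label{eq:cell}
\sup\{\|\psi(x)-\psi(x^{(j)})\|:\ x\in\mathcal X_k,\ |x_j|\ge R\}\to0\quad\text{as }R\to\infty .
\end{equation}
The coordinatewise biloop satisfies \eqref{eq:cell} with $k=p$. For $p\ge2$ the bowl fails it even with $k=1$, since one far cell erases the whole row.

\subsection{Smoothness}

A function is $C^r$ if it has $\lfloor r\rfloor$ continuous derivatives and, for noninteger $r$, those of highest order are locally H\"older with exponent $r-\lfloor r\rfloor$.

For densities we use a weaker notion, which allows jumps. Put $\Delta_hf=f(\cdot+h)-f$. An integrable function $f$ has \emph{smoothness $s\ge0$} if $\|\Delta_h^Nf\|_1=O(\|h\|^s)$ for some, and then every, integer $N>s$. It has smoothness $s$ \emph{locally} if $\zeta f$ does for all $\zeta\in C_c^\infty$. Every density has smoothness $0$. The uniform and exponential densities have smoothness $1$, the Laplace density has smoothness $2$, and Student densities and finite Gaussian mixtures have every smoothness.

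For $s>0$ this is the Besov space $B^s_{1,\infty}$, and we use the following standard facts (Triebel, 1983; Bennett and Sharpley, 1988, Chapter 5). The classes decrease in $s$ and contain the compactly supported $C^s$ functions. They are preserved by tensor products, nonsingular linear substitutions, multiplication by $C_c^\infty$ functions, and integrating out variables against a bounded function. If $s>1$, the first derivatives have smoothness $s-1$. Finally, if $0<s<N$, then for every $\delta\in(0,1]$ we can write
\begin{equation}\label{eq:split}
f=f_1+f_2,\qquad \|f_1\|_1\le C_f\delta^s,\qquad \|f_2\|_{W^{N,1}}\le C_f\delta^{s-N},
\end{equation}
where the last norm is the sum of the $L^1$ norms of the derivatives up to order $N$.

\section{Transforms of low dimension}

\subsection{A scalar transform}

Fix $r\ge1$ and start from $\phi_0(x)=\|x\|^2e^{1-\|x\|^2}$. This function is redescending, but it forgets the direction of $x$. We restore that information by adding small ripples:
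\begin{equation}\label{eq:ripple}
\phi_j=\phi_{j-1}+a_j\chi_j\cos(\lambda_j\phi_{j-1}),\qquad
a_j=\frac{\lambda_j^{-r}}{\log\lambda_j},\qquad \psi_p=\lim_{j\to\infty}\phi_j .
\end{equation}
The $\chi_j$ are smooth bumps and the frequencies $\lambda_j$ grow rapidly; both are specified in Section A.1. Each ripple stores the local average $\int f\chi_j$ of the density of $X$ at frequency $\lambda_j$ in the distribution of $\psi_p(X)$. This signal has size about $\lambda_j^{1-r}$. The roughness of $f$ contributes about $\lambda_j^{-s}$ at that frequency, so the signal can be read when $s>r-1$. Adding ever faster corrugations is an idea from Nash (1954).

\subsection{A compressed cellwise transform}

Put $(g_1(t),g_2(t))=(t,0)$ for $|t|\le2$, and $(g_1(t),g_2(t))=(4/t,\,(|t|-2)/t^2)$ otherwise. Like the biloop, this curve is one-to-one and returns to the origin. Its second coordinate vanishes on ordinary cells, so applying $g_2$ to a row with few outlying cells gives a sparse vector. We compress that vector by a matrix $V$, as in compressed sensing.

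If $2k<p$, let $V$ be the $2k\times p$ Vandermonde matrix with entries $j^{i-1}$. If $k<p\le2k$, let $Vy=(y_j-y_p)_{j<p}$. If $k=p$, let $V$ be the identity. Let $\tau(x)$ be the $(k+1)$th largest of the $|x_j|$, with $\tau=0$ if $k=p$. With $g_1$ and $g_2$ acting cell by cell, define
\begin{equation}\label{eq:compressed}
\psi(x)=\big(g_1(\tilde x),\,Vg_2(\tilde x)\big),\qquad \tilde x=\frac{2x}{1+\max(1,\tau(x))}.
\end{equation}

\subsection{ICA with scalar transforms}

Let $\mathcal W$ be a compact set of nonsingular $d\times d$ matrices with unit rows. For white data this can be the orthogonal group. Without whitening, it can be the set of all such matrices with $|\det W|\ge\delta>0$. Using \eqref{eq:ripple} with $r=1$, put
\begin{equation}\label{eq:est}
\widehat W_n\in\operatorname*{arg\,min}_{W\in\mathcal W}\ \sum_{j=1}^d\dCor_n\big(\psi_1((WX)_j),\ \psi_{d-1}((WX)_{-j})\big),
\end{equation}
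where the subscript $-j$ deletes coordinate $j$. Each term involves only two scalars. Unlike RICA, we compare each component with all the others, which lets us avoid moment conditions in the proof of the rate.

\section{Theoretical analysis}

The first result says that the minimal dimension takes only two values.

\begin{proposition}\label{p:threshold}
Let $p\ge1$, $r\ge1$ and $s\ge0$. The smallest dimension of a redescending $C^r$ transform of $\R^p$ that is faithful on all joint densities of smoothness $s$ equals
\[
1\quad\text{if } s>r-1,\qquad\qquad p+1\quad\text{if } s\le r-1 .
\]
The single transform \eqref{eq:ripple} works for all $s>r-1$.
\end{proposition}

A faithful transform can still weaken dependence, so we next quantify the loss. Let $I=[0,1]^p$, $s>0$ and $L>1$. Consider the densities $f$ of $(X,Y)$ on $I\times I$ with $\|f\|_{C^s(I\times I)}\le L$, and write $q=f-f_X\otimes f_Y$. We test $q=0$ against $\|q\|_2\ge\rho$, using $n$ i.i.d.\ copies of $(\psi(X),\psi(Y))$. Let $R_n(\psi,\rho)$ be the infimum over all tests of the sum of the two maximal error probabilities.

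\begin{proposition}\label{p:rate}
Let $1\le m\le p$ and $\rho_n=n^{-s/(2s+3p-2m)}$.
\begin{itemize}
\item[(a)] For every $C^1$ map $\psi:\R^p\to\R^m$ we have $R_n(\psi,\rho_n/\log^2n)\to1$.
\item[(b)] There is a redescending $C^1$ transform $\psi$ of dimension $m$, not depending on $n$, with $R_n(\psi,\rho_n\log^5n)\to0$.
\end{itemize}
\end{proposition}

For $m=p$ this is the usual rate $n^{-s/(2s+p)}$ for untransformed data (see Berrett et al., 2021; Albert et al., 2022), which any one-to-one transform retains. So the first dimension removed from the bowl costs at most logarithms, and each further one adds $2$ to the denominator of the exponent. The proof of (a) combines the second moment method (Ingster and Suslina, 2003) with a prior on the least visible directions. Acharya et al.\ (2020) used such priors for discrete testing under communication constraints.

In ICA the parametric rate survives the reduction to dimension one.

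\begin{proposition}\label{p:ica}
Assume \eqref{eq:ica} with $d\ge2$, source densities of smoothness $s>0$, and at most one Gaussian source. Assume that the set $\mathcal W_0$ of those $W\in\mathcal W$ for which $WA$ is a scaled permutation matrix is not empty. Then $\operatorname{dist}(\widehat W_n,\mathcal W_0)\to0$ almost surely. If $s>1$, then $\operatorname{dist}(\widehat W_n,\mathcal W_0)=O_P(n^{-1/2})$.
\end{proposition}

We now turn to transforms that are faithful on all distributions.

\begin{proposition}\label{p:cell}
The smallest dimension of a one-to-one $k$-cellwise redescending transform of $\R^p$ equals $p+\min(2k,p-1)$ if $1\le k<p$, and $2p$ if $k=p$. It is attained by \eqref{eq:compressed}.
\end{proposition}

For $k=p$ the lower bound amounts to the known fact that a product of $p$ tripods does not embed in $\R^{2p-1}$ (see Skopenkov, 2003). For $k<p$ we combine the van Kampen--Flores argument (Matou\v sek, 2003) with the constraint method of Blagojevi\'c et al.\ (2014).

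An odd redescending transform sends far outliers to the mean of the transformed data whenever the data are symmetric about zero. Leyder et al.\ (2025) noted that the biloop cannot simply be rotated into $\R^{p+1}$. The last result shows that no odd construction can save a dimension.

\begin{proposition}\label{p:odd}
The smallest dimension of an odd one-to-one redescending transform of $\R^p$ is $2p$.
\end{proposition}

\section{Discussion}

The dimension $p+1$ of the bowl is optimal for arbitrary distributions, and also for densities when the transform is at least one derivative smoother than they are. Below that threshold one dimension suffices. For one-to-one transforms, the saving over the coordinatewise biloop requires giving up both oddness and cellwise protection when $p\ge3$.

These results describe what is possible, and we make no claim about performance at practical sample sizes. The scalar transform is an infinite series with very high frequencies, so the constant in Proposition \ref{p:ica} may be large. That proposition concerns global minimizers, and its rate statement does not cover densities with jumps. The test in Proposition \ref{p:rate}(b) is tailored to its own transform and is not the distance correlation test. The best rate for the latter test, and the exact logarithmic factors, remain open.

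\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Acharya, J., Canonne, C. and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Trans.\ Inform.\ Theory} 66, 7835--7855.

Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. \emph{Ann.\ Statist.} 50, 858--879.

Barankin, E. and Katz, M. (1959). Sufficient statistics of minimal dimension. \emph{Sankhy\=a} 21, 217--246.

Bennett, C. and Sharpley, R. (1988). \emph{Interpolation of Operators}. Academic Press.

Berrett, T., Kontoyiannis, I. and Samworth, R. (2021). Optimal rates for independence testing via U-statistic permutation tests. \emph{Ann.\ Statist.} 49, 2457--2490.

Blagojevi\'c, P., Frick, F. and Ziegler, G. (2014). Tverberg plus constraints. \emph{Bull.\ Lond.\ Math.\ Soc.} 46, 953--967.

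Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Process.} 36, 287--314.

Denny, J. (1964). A continuous real-valued function on $E^n$ almost everywhere 1-1. \emph{Fund.\ Math.} 55, 95--99.

Fonseca, I. and Gangbo, W. (1995). \emph{Degree Theory in Analysis and Applications}. Oxford University Press.

Heller, R. and Heller, Y. (2016). Multivariate tests of association based on univariate tests. \emph{Adv.\ Neural Inf.\ Process.\ Syst.} 29.

Hubert, M., Raymaekers, J. and Rousseeuw, P. (2026). Cellwise outliers. arXiv:2604.14182.

Huo, X. and Sz\'ekely, G. (2016). Fast computing for distance covariance. \emph{Technometrics} 58, 435--447.

Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Leyder, S., Raymaekers, J. and Rousseeuw, P. (2024). Is distance correlation robust? arXiv:2403.03722.

Leyder, S., Raymaekers, J., Rousseeuw, P., Van Deuren, T. and Verdonck, T. (2025). Independent component analysis by robust distance correlation. arXiv:2505.09425.

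Martinoli, M., Di Francesco, D., Moneta, A. and Seri, R. (2026). Distance covariance for ICA-based identification: Asymptotic theory and estimation. arXiv:2612.18562.

Matou\v sek, J. (2003). \emph{Using the Borsuk--Ulam Theorem}. Springer.

Matteson, D. and Tsay, R. (2017). Independent component analysis via distance covariance. \emph{J.\ Amer.\ Statist.\ Assoc.} 112, 623--637.

Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Ann.\ of Math.} 60, 383--396.

Skopenkov, M. (2003). Embedding products of graphs into Euclidean spaces. \emph{Fund.\ Math.} 179, 191--198.

Sz\'ekely, G., Rizzo, M. and Bakirov, N. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann.\ Statist.} 35, 2769--2794.

Triebel, H. (1983). \emph{Theory of Function Spaces}. Birkh\"auser.

van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.\par}

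\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of the propositions in Section 4}

The positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Proposition \ref{p:threshold}}

Let $\Omega=\{x:\|x\|\notin\{0,1\}\}$. On $\Omega$ we have $0<\phi_0<1$ and $\nabla\phi_0\ne0$. Let $\chi_1,\chi_2,\dots$ list the standard mollifiers with rational center and radius that are supported in $\Omega$, each one infinitely often. A locally integrable function that is orthogonal to all $\chi_j$ vanishes almost everywhere. Put
\[
\mathcal G_p=\{G\circ\psi_p:\ G\in C_c^\infty(0,1)\}.
\]

\begin{lemma}\label{l:scalar}
If the $\lambda_j$ grow fast enough, then $\psi_p$ is a redescending $C^r$ transform with values in $[0,1]$ and $\frac12\|\nabla\phi_0\|\le\|\nabla\psi_p\|\le\frac32\|\nabla\phi_0\|$. Moreover, if $f$ locally has smoothness $s>r-1$ and $\int fg=0$ for all $g\in\mathcal G_p$, then $f=0$ almost everywhere.
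\end{lemma}

\begin{proof}
Given the smooth function $\phi_{j-1}$, the increment $e_j=\phi_j-\phi_{j-1}$ is supported in $\operatorname{supp}\chi_j$ and has $C^r$ norm $O(1/\log\lambda_j)$. For large $\lambda_j$ we therefore have
\[
\|e_j\|_{C^r}\le2^{-j}\min(1,a_1,\dots,a_{j-1}),\quad
|e_j|\le2^{-j-1}\phi_0(1-\phi_0),\quad
\|\nabla e_j\|\le2^{-j-1}\|\nabla\phi_0\| .
\]
This gives the first assertion, as well as $\|\psi_p-\phi_j\|_\infty\le2^{-j}a_j$. It also shows that $\phi_j/\phi_0$ and $(1-\phi_j)/(1-\phi_0)$ lie in $[\frac12,\frac32]$ on $\Omega$, and that $\phi_j$ has no critical point there.

By these bounds we can fix in advance, for each listed $\chi$, a function $G_\chi\in C_c^\infty(0,1)$ that equals $1$ near all values taken by any $\phi_j$ on $\operatorname{supp}\chi$. All the functions $G_\chi\circ\phi_j$ and $G_\chi\circ\psi_p$ are then supported in one compact set $K_\chi\subset\Omega$.

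Let $N=\lfloor r\rfloor+1$, and let $w$ be either $\chi_j$ or $G_{\chi_j}\circ\phi_{j-1}$. Integrating by parts $N$ times along $\nabla\phi_{j-1}$ gives
\[
\Big|\int u\,w\,e^{i\lambda\phi_{j-1}}\Big|\le C_j\min\big(\|u\|_1,\ \lambda^{-N}\|u\|_{W^{N,1}}\big)\qquad(\lambda\ge1),
\]
where $C_j$ does not depend on $u$, $\lambda$ or $\lambda_j$. Our last requirement is $\log\lambda_j\ge j+C_j$.

Now take $f$ as in the statement. We may assume $s\le r$. Fix a listed $\chi$, and put $u=\zeta f$ with $\zeta\in C_c^\infty$ equal to $1$ on $K_\chi$. Consider an index $j$ with $\chi_j=\chi$, and write $\phi=\phi_{j-1}$, $a=a_j$, $\lambda=\lambda_j$. By \eqref{eq:split} with $\delta=1/\lambda$,
\begin{equation}\label{eq:osc}
\Big|\int u\,G_\chi(\phi)\sin(\lambda\phi)\Big|+\Big|\int u\,\chi\cos(2\lambda\phi)\Big|\le C\lambda^{-s}\log\lambda,
\end{equation}
with $C$ independent of $j$. The function $H(t)=G_\chi(t)\sin(\lambda t)$ satisfies $|H'|\le C\lambda$ and $|H''|\le C\lambda^2$, and $H'(\phi)=\lambda\cos(\lambda\phi)$ on $\operatorname{supp}\chi$. Taylor's formula gives, uniformly on $\R^p$,
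\[
H(\psi_p)=G_\chi(\phi)\sin(\lambda\phi)+a\lambda\,\chi\cos^2(\lambda\phi)+O(a^2\lambda^2+2^{-j}a\lambda).
\]
By assumption $\int uH(\psi_p)=\int fH(\psi_p)=0$. Dividing by $a\lambda=\lambda^{1-r}/\log\lambda$ and using \eqref{eq:osc}, we obtain
\[
\tfrac12\int f\chi=O\big(\lambda^{r-1-s}\log^2\lambda+1/\log\lambda+2^{-j}\big).
\]
Since $\chi$ is listed infinitely often and $s>r-1$, it follows that $\int f\chi=0$. This holds for every listed $\chi$, so $f=0$.
\end{proof}

\begin{lemma}\label{l:kernel}
Let $\psi$ be a redescending $C^r$ transform of dimension $m\le p$, with $r\ge1$. Then there is a nonzero compactly supported $C^{r-1}$ function $u$ such that $\int u\,H(\psi)=0$ for all continuous $H$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the maximal rank of $D\psi$. Suppose first that $\kappa<p$. Near a point of rank $\kappa$, suitable $\kappa$ coordinates of $\psi$ and $p-\kappa$ coordinates of $x$ form a diffeomorphism $\Lambda=(t,z)$ onto an open box. Since the rank never exceeds $\kappa$, the map $\psi$ depends only on $t$ there. Choose a nonzero $\zeta\in C_c^\infty$ on the box with $\int\zeta(t,z)\,dz=0$ for all $t$. By a change of variables, $u=(\zeta\circ\Lambda)|\det D\Lambda|$ has the required properties.

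Otherwise $\kappa=m=p$. Choose a regular point $x_0$ with $\psi(x_0)\ne0$, and $\zeta\in C_c^\infty(\R^p\setminus\{0\})$ with $\zeta(\psi(x_0))\ne0$. Put $u=\zeta(\psi)\det D\psi$. As $\psi$ redescends, there is an open ball $B$ outside which $\|\psi\|<\operatorname{dist}(0,\operatorname{supp}\zeta)$, so $u$ has compact support. The change of variables formula with Brouwer degree (Fonseca and Gangbo, 1995) gives
\[
\int_B(\zeta H)(\psi)\det D\psi\,dx=\int\zeta(y)H(y)\deg(\psi,B,y)\,dy .
\]
For $y\in\operatorname{supp}\zeta$ the homotopy $t\psi$, $0\le t\le1$, avoids $y$ on $\partial B$. Hence the degree is zero.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{p:threshold}.}
Let $s>r-1$. For later use we allow $Y$ to have any dimension $p'$. Suppose that $\psi_p(X)$ and $\psi_{p'}(Y)$ are independent. Then $q=f-f_X\otimes f_Y$ has smoothness $s$ and is orthogonal to $g\otimes h$ for all $g\in\mathcal G_p$ and $h\in\mathcal G_{p'}$. By Lemma \ref{l:scalar}, $\int q(\cdot,y)h(y)\,dy=0$ for each such $h$. Thus for every bounded $g$ the function $\int q(x,\cdot)g(x)\,dx$ is orthogonal to $\mathcal G_{p'}$, and it vanishes by the same lemma. Hence $q=0$.

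Now let $s\le r-1$ and $m\le p$. Take $u$ from Lemma \ref{l:kernel}, and let $\varphi$ be the standard Gaussian density on $\R^p$. For small $c>0$, the function $\varphi\otimes\varphi+c\,u\otimes u$ is a density of smoothness $s$ with marginals $\varphi$. Under it $X$ and $Y$ are dependent, whereas $\psi(X)$ and $\psi(Y)$ are independent.

Finally, dimension $p+1$ is attained by the $C^\infty$ transform $(x,\|x\|^2)e^{-\|x\|^2}$. It is one-to-one, because for $x\ne0$ its last coordinate divided by the norm of the others equals $\|x\|$. \qed

\subsection{Proof of Proposition \ref{p:rate}}

\noindent\textbf{Proof of part (a).}
Take a point in the interior of $I$ at which the rank of $D\psi$ is maximal over that interior. As in Lemma \ref{l:kernel}, a neighborhood $O\subset I$ of this point has $C^1$ coordinates $(t,z)\in\R^m\times\R^{p-m}$, ranging over a box, such that $\psi$ depends only on $t$. If the rank is below $m$, we simply include additional coordinates in $t$. After shrinking the box, the coordinate map and its inverse have bounded derivatives.

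Let $T(x)$ reveal whether $x\in O$, together with $t(x)$ if so and $x$ if not. Since $\psi$ is a function of $T$, it suffices to consider tests based on $(T(X),T(Y))$.

Put $h=n^{-1/(2s+3p-2m)}$, and place $K\asymp h^{-p}$ disjoint cubes $Q_i$ of side $h$ in $O$. Fix a nonzero $u\in C_c^\infty((0,1)^p)$ with $|u|\le1$ and $\int u=0$. Let $u_i$ be its copy on $Q_i$, obtained by translating and scaling the argument. For $X$ uniform on $I$, put $\bar u_i=\E[u_i(X)\mid T(X)]$.

The conditional density of $z$ given $t$ is bounded, and $z(Q_i)$ has diameter $O(h)$. Therefore $|\bar u_i|\le Ch^{p-m}$. As $\E|\bar u_i|\le h^p$, we get $\E\bar u_i^2\le Ch^{2p-m}$. So the Gram matrix $G=(\E\bar u_i\bar u_l)$ has trace at most $CKh^{2p-m}$, and its $\lceil K/2\rceil$ smallest eigenvalues satisfy
\[
0\le\gamma_i\le Ch^{2p-m}.
\]
Let $\Pi$ be the orthogonal projection on the corresponding eigenvectors. Let $\Xi$ be a $K\times K$ matrix of independent standard Gaussians, and put
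\[
B=\Pi\,\Xi\,\Pi,\qquad f_B(x,y)=1+a\sum_{i,l}B_{il}u_i(x)u_l(y),\qquad a=h^s/\log n .
\]
The entries of $B$ are centered Gaussians with variance at most $1$, and $\|B\|_F^2$ is chi-squared with $\lceil K/2\rceil^2$ degrees of freedom. Hence the event
\[
\mathcal E=\{\max_{i,l}|B_{il}|\le(\log n)^{3/4},\ \|B\|_F\ge K/4\}
\]
has probability tending to $1$. On $\mathcal E$ we have $\|f_B-1\|_{C^s}\le C(\log n)^{-1/4}$ and $\|f_B-1\|_2\ge ca$, and $f_B$ has uniform marginals. So for large $n$ it is an alternative at separation $\rho_n/\log^2n$.

Take the uniform density as the null, and the law of $B$ given $\mathcal E$ as the prior. One observation of $(T(X),T(Y))$ has likelihood ratio $1+a\sum B_{il}\,\bar u_i\otimes\bar u_l$. Let $B'$ be an independent copy of $B$, with corresponding event $\mathcal E'$. The second moment under the null of the mixture likelihood ratio is
\begin{align*}
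\E\big[\{1+a^2\operatorname{tr}(B^TGB'G)\}^n\mid\mathcal E\cap\mathcal E'\big]
&\le P(\mathcal E)^{-2}\,\E\exp\{na^2\operatorname{tr}(B^TGB'G)\}\\
&=P(\mathcal E)^{-2}\prod_{i,l\le\lceil K/2\rceil}(1-n^2a^4\gamma_i^2\gamma_l^2)^{-1/2}.
\end{align*}
This tends to $1$, because
\[
\sum_{i,l}n^2a^4\gamma_i^2\gamma_l^2\le Cn^2h^{4s+6p-4m}/\log^4n=C/\log^4n .
\]
Thus the total variation distance between the null and the mixture tends to zero. \qed

\medskip
For part (b), fix a nonzero $\chi\in C_c^\infty((0,1)^p)$ with $0\le\chi\le1$, and consider the $\nu$ functions $\chi(x)x^\alpha$ with multi-index $|\alpha|\le s$. At level $j\ge1$ put $h=2^{-j}$. Let $\chi_{j,i}$, for $i\le K_j=\nu h^{-p}$, be the copies of these functions on the dyadic cubes of side $h$ in $I$. We use the weak norm
\[
\|v\|_*=\sup\Big\{\Big|\int_Ivf\Big|:\ \|f\|_{C^s(I)}\le1\Big\}.
\]

\begin{lemma}\label{l:features}
For a small $c_0>0$ and $\epsilon_j=c_0j^{-2}$, there are a redescending $C^1$ transform $\psi$ of dimension $m$ and functions $H_{j,i}$ on $\R^m$, bounded by $h^{-m/2}$, such that for all levels $j$ and all real $\beta_i$
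\begin{gather}
\|H_{j,i}\circ\psi-\epsilon_jh^{-m/2}\chi_{j,i}\|_*<\epsilon_j^2h^{s+2p},\label{eq:weak}\\
\int_I\Big(\sum_i\beta_iH_{j,i}\circ\psi\Big)^2\le C\sum_i\beta_i^2 .\label{eq:bessel}
\end{gather}
\end{lemma}

\begin{proof}
The function $J(b)=\frac1{2\pi}\int_0^{2\pi}\sin(\theta+b\cos\theta)\,d\theta$ has $J(0)=0$ and $J'(0)=\frac12$. For small $c_0$, its local inverse defines smooth functions $b_{j,i}=J^{-1}(\epsilon_j\chi_{j,i})$. They have the same supports as the $\chi_{j,i}$, and $|b_{j,i}|\le3\epsilon_j$.

Start from a $C_c^\infty$ map that equals $(x_1,\dots,x_m)$ on $I$. Go through the pairs $(j,i)$ in lexicographic order, each time replacing the first coordinate $\phi$ by
\[
\phi^\lambda=\phi+\lambda^{-1}b\cos(\lambda\phi),\qquad b=b_{j,i},
\]
where $\lambda=\lambda_{j,i}$ is a multiple of $2\pi/h$ exceeding all earlier frequencies. Then
\[
\nabla\phi^\lambda-\nabla\phi=-b\sin(\lambda\phi)\nabla\phi+\lambda^{-1}\cos(\lambda\phi)\nabla b .
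\]
Take the frequencies so large that $\sum_{j,i}\lambda_{j,i}^{-1}(1+\|\nabla b_{j,i}\|_\infty)\le c_0$. At each level, a point lies in at most $\nu$ supports. By induction, the total change of the gradient at any point is at most $\frac92\nu\sum_j\epsilon_j+c_0$, which is below $\frac12$ for small $c_0$. The same estimate for the tail of the series shows convergence in $C^1$. The limit $\psi$ is unchanged outside the interior of $I$, so it is a redescending transform.

On $I$, the limit and all intermediate maps are $2$-Lipschitz and satisfy $\partial_1\phi\ge\frac12$. Hence each of them sends Lebesgue measure on $I$ to a measure on $\R^m$ with density at most $2$.

We now impose further conditions on the frequencies. Just before step $(j,i)$, let $D$ be the union of the closed grid cubes of side $h$ in $\R^m$ that meet the current image of $\operatorname{supp}\chi_{j,i}$. Its volume is at most $Ch^m$. Define
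\[
H_{j,i}(t)=h^{-m/2}1_D(t)\sin(\lambda t_1).
\]
Expand $\sin(\theta+b\cos\theta)$ in its uniformly convergent Fourier series in $\theta$, and substitute $\theta=\lambda\phi$. Since $\phi$ has an absolutely continuous distribution, the Riemann--Lebesgue lemma shows that as $\lambda\to\infty$
\[
\sin(\lambda\phi^\lambda)=\sin(\lambda\phi+b\cos(\lambda\phi))\ \to\ J(b)=\epsilon_j\chi_{j,i}\quad\text{weakly in }L^2(I).
\]
The boundary of $D$ is null. So $1_D$ composed with the new map converges almost everywhere to $1_D$ composed with the old map, which equals $1$ on $\operatorname{supp}\chi_{j,i}$. Weak convergence implies convergence in $\|\cdot\|_*$, because the unit ball of $C^s(I)$ is relatively compact in $L^2(I)$. Thus \eqref{eq:weak} holds for the new map once $\lambda$ is large.

By dominated convergence, this strict inequality persists for all maps that are uniformly close enough to the new one. We take the later frequencies so large that the limit $\psi$ is that close. Each frequency is subject to only finitely many conditions, so this is possible.

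For fixed $j$ the $H_{j,i}$ have bounded norms in $L^2(\R^m)$. They are orthogonal, because their frequencies are distinct multiples of $2\pi/h$ and the sets $D$ are unions of grid cubes. Together with the density bound, this gives \eqref{eq:bessel}.
\end{proof}

\noindent\textbf{Proof of part (b).}
Choose $j$ with $h\asymp n^{-1/(2s+3p-2m)}$. Put $K=K_j$ and $\Phi=(H_{j,i}\circ\psi)_{i\le K}$, and consider the matrix
\[
\Theta=\Cov(\Phi(X),\Phi(Y))=\iint q(x,y)\,\Phi(x)\Phi(y)^T\,dx\,dy .
\]
It vanishes under the null. To bound it under the alternative, let $M_{il}=\iint q\,\chi_{j,i}\otimes\chi_{j,l}$. The $C^s$ norm of $q$ is bounded, so applying \eqref{eq:weak} in each variable gives
\[
\|\Theta-\epsilon_j^2h^{-m}M\|_F\le CKh^{-m/2}\epsilon_j^2h^{s+2p}\le C\epsilon_j^2h^{p-m+s}.
\]
On each product $Q$ of two dyadic cubes, $q=P+O(h^s)$ for a polynomial $P$ of degree at most $s$. On the unit cube, the integrals against $\chi(x)\chi(y)x^\alpha y^{\alpha'}$ with $|\alpha|,|\alpha'|\le s$ determine such a polynomial. By equivalence of norms and scaling, the squares of the corresponding integrals of $P$ over $Q$ add up to at least $ch^{2p}\int_QP^2$. Summing over $Q$ yields $\|M\|_F\ge ch^p(\|q\|_2-Ch^s)$. Therefore
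\[
\|\Theta\|_F\ge c\,\epsilon_j^2h^{p-m}(\|q\|_2-Ch^s).
\]
Since $\epsilon_j\asymp\log^{-2}n$, the separation $\|q\|_2\ge\rho_n\log^5n$ implies $\|\Theta\|_F^2\ge cK\log^2n/n$ for large $n$.

From two observations form $Z=\frac12(\Phi(X)-\Phi(X'))(\Phi(Y)-\Phi(Y'))^T$, which has mean $\Theta$. The densities of $(X,Y)$ and $(X,Y')$ are bounded, so \eqref{eq:bessel} gives $\E\langle Z,B\rangle^2\le C\|B\|_F^2$ for every matrix $B$. Let $\bar Z_1$ and $\bar Z_2$ be averages of $\lfloor n/4\rfloor$ copies of $Z$ each, all formed from disjoint pairs. The statistic $T_n=\langle\bar Z_1,\bar Z_2\rangle$ depends only on the transformed data, and
\[
\E T_n=\|\Theta\|_F^2,\qquad \operatorname{Var}T_n\le C\big(\|\Theta\|_F^2/n+K^2/n^2\big).
\]
Reject when $T_n>K\log n/n$. By Chebyshev's inequality both error probabilities tend to zero uniformly. \qed

\subsection{Proof of Proposition \ref{p:ica}}

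Let $D_j(W)$ be the square root of $\dCov(\psi_1((WX)_j),\psi_{d-1}((WX)_{-j}))$, and let $D_{n,j}(W)$ be its empirical version.

\begin{lemma}\label{l:unif}
For each $j$ we have $\sup_W|D_{n,j}(W)-D_j(W)|=O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Write $U_W$ and $V_W$ for the two transformed variables. By the gradient bound in Lemma \ref{l:scalar}, $\psi_p(x)$ is a Lipschitz function of $(\tanh x_1,\dots,\tanh x_p)$. The functions $x\mapsto\tanh(w^Tx)$ form a VC-subgraph class. Hence $\{U_W\}$ and $\{V_W\}$ have $L^2(Q)$ covering numbers at most $(C/\eta)^C$ at radius $\eta\le1$, uniformly over probability measures $Q$.

The function $(e^{iaU_W}-1)/\min(1,|a|)$ is bounded by $2$ and is $(1+|a|)$-Lipschitz in $U_W$. The same holds with $b$ and $V_W$. Let $c_W(a,b)$ be the difference in the numerator of \eqref{eq:dcov}, and $c_{n,W}(a,b)$ its empirical version. Neither changes when $1$ is subtracted from $e^{iaU_W}$ and from $e^{ibV_W}$.

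For a uniformly bounded class, the $L^2$ norm of the supremum of the empirical process is at most a constant times the uniform entropy integral (van der Vaart and Wellner, 1996, Theorem 2.14.1). Applying this to the two classes above and to their products gives
\[
\E\sup_W|c_{n,W}(a,b)-c_W(a,b)|^2\le Cn^{-1}\min(1,a^2)\min(1,b^2)\log(2+|a|+|b|).
\]
This is integrable against $a^{-2}b^{-2}$. The triangle inequality in the weighted $L^2$ space of \eqref{eq:dcov} completes the proof.
\end{proof}

\begin{lemma}\label{l:sep}
If $s>1$ and $W_0\in\mathcal W_0$, then $\max_jD_j(W)\ge c\|W-W_0\|$ for all $W\in\mathcal W$ near $W_0$.
\end{lemma}

\begin{proof}
Rescale and reorder the sources so that $S=W_0X$. If the claim fails, there are matrices $W_\nu=(\mathrm{Id}+E_\nu)W_0\in\mathcal W$ with $0\ne E_\nu\to0$, $E_\nu/\|E_\nu\|\to E$ and $\max_jD_j(W_\nu)=o(\|E_\nu\|)$. Since all rows have unit length, $|E_{jj}|\le\sum_{l\ne j}|E_{jl}|$. So $E$ has a nonzero off-diagonal entry. As at most one source is Gaussian, we can pick a non-Gaussian $S_j$ such that $u=(E_{jl})_{l\ne j}$ and $v=(E_{lj})_{l\ne j}$ are not both zero.

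Take $g_0,g_1\in\mathcal G_1$ and $h_0,h_1\in\mathcal G_{d-1}$ with $\E g_a(S_j)=\E h_a(S_{-j})=a$ for $a=0,1$. Functions with mean $1$ exist by Lemma \ref{l:scalar}. Define the $2\times2$ matrix
\[
\Gamma_{ab}(M)=\E\big[g_a((MS)_j)\,h_b((MS)_{-j})\big].
\]
It is $C^1$ near the identity without any moment condition, because $g_a\otimes h_b$ is $C^1$ with compact support. Also $\Gamma(\mathrm{Id})=\operatorname{diag}(0,1)$.

Fourier inversion, \eqref{eq:dcov} and the Cauchy--Schwarz inequality give $|\Cov(G(U),H(V))|\le C_{G,H}\,\dCov(U,V)^{1/2}$ for $G,H\in C_c^\infty$. So $\Gamma(\mathrm{Id}+E_\nu)$ is within $o(\|E_\nu\|)$ of a bounded matrix of rank at most one, and its determinant is $o(\|E_\nu\|)$. Therefore the derivative of $\Gamma_{00}$ in the direction $E$ vanishes:
\begin{equation}\label{eq:score}
\E[g_0'(S_j)]\ \E[u^TS_{-j}\,h_0(S_{-j})]+\E[S_jg_0(S_j)]\ \E[v^T\nabla h_0(S_{-j})]=0 .
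\end{equation}
The other terms of the derivative drop out because $g_0$ and $h_0$ have mean zero.

The functionals $\E g'(S_j)$, $\E[S_jg(S_j)]$ and $\E g(S_j)$ are linearly independent on $\mathcal G_1$. Otherwise a nontrivial combination $\alpha f_j'+(\beta x+\gamma)f_j$, with $f_j$ the density of $S_j$, would be orthogonal to $\mathcal G_1$. It locally has smoothness $s-1>0$, so it would vanish by Lemma \ref{l:scalar}. This is impossible if $\alpha=0$, and makes $f_j$ Gaussian if $\alpha\ne0$.

Varying $g_0$ in \eqref{eq:score}, we see that both factors involving $h_0$ vanish for every $h_0\in\mathcal G_{d-1}$ of mean zero. So as functionals on $\mathcal G_{d-1}$ they are multiples of $\E h(S_{-j})$. If $f$ is the density of $S_{-j}$, Lemma \ref{l:scalar} gives constants $c_1,c_2$ with
\[
(u^Ty-c_1)f(y)=0\qquad\text{and}\qquad v^T\nabla f=c_2f
\]
almost everywhere. The first equation forces $u=0$. The Fourier transform of the second, near the origin, forces $v=0$. This is a contradiction.
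\end{proof}

\noindent\textbf{Proof of Proposition \ref{p:ica}.}
The distance covariances and variances in \eqref{eq:est} are integrals of bounded continuous kernels. They are therefore jointly continuous in $W$ and in the law of $X$ under weak convergence. Hence their empirical versions converge uniformly on $\mathcal W$, almost surely. The gradients of $\psi_1$ and $\psi_{d-1}$ are nonzero almost everywhere, so the transformed variables have no atoms. Their distance variances are thus bounded away from zero on $\mathcal W$, and the objective converges uniformly as well.

The density of $WX$ has smoothness $s$. By the proof of Proposition \ref{p:threshold}, the limiting objective vanishes exactly when each coordinate of $WX$ is independent of the others. By the identifiability theorem quoted in the introduction, this happens exactly on the finite set $\mathcal W_0$. Continuity and compactness now give strong consistency.

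By Lemma \ref{l:unif} the empirical objective is $O_P(n^{-1})$ on $\mathcal W_0$, and hence at $\widehat W_n$. Its terms are nonnegative and their denominators are bounded, so $D_{n,j}(\widehat W_n)=O_P(n^{-1/2})$ for all $j$. Lemma \ref{l:unif} gives the same for $D_j(\widehat W_n)$, and Lemma \ref{l:sep} yields the rate. \qed

\subsection{Proof of Proposition \ref{p:cell}}

\emph{Upper bound.} The map \eqref{eq:compressed} is a transform of the stated dimension. Since $\tau(\tilde x)$ is a strictly increasing function of $\tau(x)$, the map $x\mapsto\tilde x$ is one-to-one. Moreover $\tau(\tilde x)<2$, so $g_2(\tilde x)$ is nonnegative with at most $k$ nonzero entries.

The matrix $V$ is one-to-one on such vectors. In the Vandermonde case any $2k$ columns are linearly independent. In the second case $Vy$ determines $y$ up to an additive constant, and $\min_jy_j=0$. Hence $\psi(x)$ determines $g_1(\tilde x)$ and $g_2(\tilde x)$, and so it determines $x$. Finally, $\tilde x=x$ on $\mathcal X_k$, and $g_1,g_2$ vanish at zero and at infinity. This gives \eqref{eq:cell}.

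\emph{Lower bound.} The Borsuk--Ulam theorem states that a continuous map from the unit sphere of an $(N+1)$-dimensional normed space to $\R^N$ takes equal values at some antipodal pair.

Let $\mathcal Z=\{z\in\R^3:z_1+z_2+z_3=0\}$, with norm $\|z\|=\max_iz_i-\min_iz_i$. Put $t_i(z)=(z_i-\max_{l\ne i}z_l)_+$. At most one $t_i(z)$ is positive. For $\|z\|\le1$ define a cell value
\[
\xi(z)=\begin{cases}t_1(z)-t_2(z)\in[-1,1]&\text{if }t_3(z)=0,\\ 2/t_3(z)\ge2&\text{if }t_3(z)>0.\end{cases}
\]
This value determines the triple $t(z)$. The triples $t(z)$ and $t(-z)$ have disjoint supports, and their entries add up to $\|z\|$. Hence $\xi(z)\ne\xi(-z)$ for $z\ne0$, and at most one of these two cells is outlying.

Let $\ell=\min(p,2k+1)$. Let $\Sigma$ be the unit sphere of $\mathcal Z^\ell\times\R^{p-\ell}$, normed by the maximum over all $p$ factors. It has dimension $p+\ell-1$. To $w=(z^1,\dots,z^\ell,y)\in\Sigma$ we associate the row
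\[
x(w)=(\xi(z^1),\dots,\xi(z^\ell),y),
\]
whose outlying cells form the set $J(w)=\{j:t_3(z^j)>0\}$. Then $x(w)\ne x(-w)$ and $J(w)\cap J(-w)=\emptyset$. The set $\Sigma_k=\{w:|J(w)|\le k\}$ is closed. Since $\ell\le2k+1$, it contains at least one point of every antipodal pair.

Let $\psi$ be a $k$-cellwise redescending transform of dimension $m$. We claim that $F(w)=\psi(x(w))$ is continuous on $\Sigma_k$. Let $w_\nu\to w$ in $\Sigma_k$. By passing to subsequences we may assume that $J(w_\nu)=J$ is constant, so $J\supset J(w)$. The cells of $x(w_\nu)$ in $J\setminus J(w)$ tend to infinity, and the corresponding cells of $x(w)$ are zero. All other cells converge to those of $x(w)$. Set the diverging cells to zero one at a time. The row stays in $\mathcal X_k$, so by \eqref{eq:cell} the value of $\psi$ changes by $o(1)$. The resulting rows converge to $x(w)$, which proves the claim.

If $k=p$, then $\Sigma_k=\Sigma$ has dimension $2p-1$. For $m\le2p-1$ the Borsuk--Ulam theorem gives $F(w)=F(-w)$ for some $w$, so $\psi$ is not one-to-one.

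If $k<p$, extend $F$ continuously to $\Sigma$ by Tietze's theorem, and suppose that $m\le p+\ell-2$. The map $(F,\operatorname{dist}(\cdot,\Sigma_k))$ into $\R^{m+1}$ then takes equal values at some pair $\pm w$. One of these points lies in $\Sigma_k$, and as their distances to $\Sigma_k$ agree, both do. Hence $\psi(x(w))=\psi(x(-w))$. A one-to-one transform therefore needs $m\ge p+\ell-1=p+\min(2k,p-1)$. \qed

\subsection{Proof of Proposition \ref{p:odd}}

The transform $(x,\|x\|^2x)e^{-\|x\|^2}$ has dimension $2p$ and is odd and redescending. It is one-to-one, since for $x\ne0$ the ratio of the norms of its two halves determines $\|x\|$.

Conversely, let $\psi$ be an odd one-to-one redescending transform of dimension $m$. On the sphere $\{(y,z)\in\R^p\times\R^p:\|y\|+\|z\|=1\}$ put
\[
F(y,z)=\psi(y)-\psi(2z/\|z\|^2),
\]
where the last term is zero for $z=0$. This map is odd, and it is continuous because $\psi$ redescends. If $z\ne0$, the two arguments have norms at most $1$ and at least $2$, so $F\ne0$. If $z=0$, then $y\ne0$ and $F=\psi(y)\ne\psi(0)=0$. By the Borsuk--Ulam theorem, an odd continuous map without zeros on a sphere of dimension $2p-1$ requires $m\ge2p$. \qed

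\end{document}
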